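# A SHORT PROOF OF THE MAIN THEOREM ON STOCHASTIC SHORTEST PATH GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the undiscounted, zero-sum games of Patek and Bertsekas, which have finitely many states, compact action sets, and semicontinuous costs of either sign. Under the original assumptions, we give a short, self-contained proof that (i) Bellman's equation has exactly one solution, which is the value of the game and is achieved by stationary policies, and (ii) value iteration and policy iteration converge to this solution. Earlier proofs rest on the theory of one-player stochastic shortest path problems. Here a single compactness argument replaces that theory.

**Key words.** stochastic games, stochastic shortest paths, dynamic programming, Bellman's equation, monotone operators

**AMS subject classifications.** 91A15, 90C39, 90C40

## 1. Introduction.

This paper simplifies the basic theory of stochastic shortest path games. In such a game, two opponents jointly control a finite Markov chain, and one pays the other at every stage until a terminal state is reached. Payments may have either sign, and some policies may never lead to termination.

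The subject begins with Shapley [7], whose games stop with positive probability at each stage. Kushner and Chamberlain [4] relaxed this requirement, assuming either uniform termination or strictly positive costs. Bertsekas and Tsitsiklis [2] treated one-player problems with compact action sets and costs of either sign, assuming that some policy terminates and that failure to terminate is infinitely costly from some state. The delicate point there is to bound the costs from below, since a limit of terminating policies need not terminate. They settle it by studying the costs along convergent sequences of such policies.

Patek and Bertsekas [5] extended these results to games. Their proof applies the theorem of [2] to several auxiliary problems, and also uses a weighted sup-norm contraction. Yu [8] later gave a concise treatment under broader assumptions that are symmetric in the players. Her proof also invokes [2], along with results on the average costs of recurrent classes. A complete version of either proof therefore includes the one-player theory.

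In this paper we prove the main results of [5], namely Propositions 4.5–4.8 there, using only linear algebra and elementary compactness. No contraction, ergodic theory, or one-player theorem is needed. The one substantial step is Lemma 3.1. If a decreasing sequence of value iterates is unbounded, we subtract from each iterate its least coordinate and pass to a limit. The coordinates that stay finite form a set which the limiting policy never leaves. Off this set, we substitute a terminating policy and its cost vector. This produces a policy that fails to terminate although its costs are bounded above, which the assumptions forbid.

Several ingredients are borrowed. Subtracting the minimum and taking a lower limit is a standard device in average-cost control (Schäl [6]). A related link between unbounded sets of supersolutions and decompositions of the state space appears in Gaubert and Gunawardena [3, Theorem 5]. Yu [8, Lemma 2.2] switches to a terminating policy outside a recurrent class. The termination test in Lemma 2.1 and the squeezing of value iterates between monotone sequences come from [2, 5], and the comparison of policy iteration with value iteration is classical. The contribution here is the proof of Lemma 3.1, which splices the vectors together with the policies, and the reduction of the whole theorem to that lemma.

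Section 2 states the model and assumptions. Section 3 proves the key lemma, and Section 4 derives the main results. Section 5 illustrates the construction. Appendix A proves the routine operator properties, and Appendix B contains two complements that the main proof does not use.

## 2. Mathematical Formulation.

We use the model and notation of [5]. The state space is $S=\{1,\dots,n\}$, with $n\ge2$. At state $i$ the minimizer selects $u\in U(i)$ and the maximizer selects $v\in V(i)$. The minimizer pays $c_i(u,v)\in\mathbb R$, and the next state is $j$ with probability $p_{ij}(u,v)$. State 1 is *terminal*: $p_{11}\equiv1$ and $c_1\equiv0$.

Let $M=\prod_iU(i)$ and $N=\prod_iV(i)$. For $\mu\in M$ and $\nu\in N$, the stochastic matrix $P(\mu,\nu)$ has entries $p_{ij}(\mu(i),\nu(i))$, and the vector $c(\mu,\nu)$ has entries $c_i(\mu(i),\nu(i))$. *Policies* are sequences $\pi_M=\{\mu^0,\mu^1,\dots\}$ in $M$ and $\pi_N=\{\nu^0,\nu^1,\dots\}$ in $N$. A constant sequence is called *stationary* and is identified with its value. Writing $P_k=P(\mu^k,\nu^k)$, we define the finite-horizon and total costs by

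$$h^t_{\pi_M,\pi_N}=\sum_{k=0}^tP_0\cdots P_{k-1}\,c(\mu^k,\nu^k),\qquad x(\pi_M,\pi_N)=\liminf_{t\to\infty}h^t_{\pi_M,\pi_N}.$$

Inequalities, limits, and extrema of vectors are understood coordinatewise.

A pair of policies is *terminating* if $[P_0\cdots P_t]_{i1}\to1$ for every $i$, and *prolonging* otherwise. A stationary policy $\mu$ is *proper* if $(\mu,\pi_N)$ is terminating for every $\pi_N$.

Let $X=\{x\in\mathbb R^n\mid x_1=0\}$ and $\mathbf 1_X=(0,1,\dots,1)'$. For a terminating pair,

$$P_0\cdots P_t\,x\to\mathbf 0\qquad\text{for all }x\in X.\tag{2.1}$$

Define the following operators on $X$:

$$T_{\mu\nu}(x)=c(\mu,\nu)+P(\mu,\nu)x,$$

$$T_\mu=\sup_{\nu\in N}T_{\mu\nu},\qquad T=\inf_{\mu\in M}T_\mu,\qquad\tilde T_\nu=\inf_{\mu\in M}T_{\mu\nu},\qquad\tilde T=\sup_{\nu\in N}\tilde T_\nu.$$

Note that $\tilde T_\nu\le T\le T_\mu$ for all $\mu$ and $\nu$. Expanding the composition gives

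$$T_{\mu^0\nu^0}\cdots T_{\mu^t\nu^t}(x)=h^t_{\pi_M,\pi_N}+P_0\cdots P_t\,x.\tag{2.2}$$

The assumptions of [5] are as follows.

**Assumption SSP.**

1. *The minimizer has a proper policy.*
2. *For each prolonging pair $(\pi_M,\pi_N)$, some coordinate of $h^t_{\pi_M,\pi_N}$ tends to $+\infty$.*

**Assumption R.**

1. *Each $U(i)$ and $V(i)$ is a nonempty compact metric space.*
2. *Each $p_{ij}$ is continuous. Each $c_i(u,v)$ is lower semicontinuous in $u$ for fixed $v$, and upper semicontinuous in $v$ for fixed $u$.*
3. *For each $x\in X$ there are $\mu$ and $\nu$ with $T(x)=T_\mu(x)$ and $\tilde T(x)=\tilde T_\nu(x)$.*
4. *$T=\tilde T$ on $X$.*

By parts 1 and 2, the extrema defining $T_\mu(x)$ and $\tilde T_\nu(x)$ are attained. One policy attains them in all coordinates, because coordinate $i$ involves only the actions at state $i$. Thus all five operators map $X$ into $X$. They are monotone and continuous (Lemma A.1), so a bounded monotone sequence of iterates converges to a fixed point.

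Part 2 of Assumption SSP is used only through the next lemma.

**LEMMA 2.1.** *Let $y\in X$. If $T_{\mu\nu}(y)\le y$, then $(\mu,\nu)$ is terminating. If $T_\mu(y)\le y$, then $\mu$ is proper.*

*Proof.* Let $\pi_N$ satisfy $T_{\mu\nu^k}(y)\le y$ for all $k$. Monotonicity and (2.2) give

$$h^t_{\mu,\pi_N}\le y-P_0\cdots P_t\,y.$$

The right side is bounded in $t$, so $(\mu,\pi_N)$ is terminating by Assumption SSP. This applies to $\pi_N=\nu$ in the first case, and to every $\pi_N$ in the second. **Q.E.D.**

## 3. Connection to One-Player Problems.

By a *one-player problem* we mean the model of Section 2 with every $V(i)$ a singleton, under parts 1 and 2 of Assumption R. We do not impose Assumption SSP in this section. We drop $\nu$ from the notation and write

$$H(x)=\min_{\mu\in M}\,[c(\mu)+P(\mu)x].$$

All we need about such problems is the existence of a fixed point.

**LEMMA 3.1.** *In a one-player problem, suppose that*

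*(a) some $\bar\mu\in M$ is terminating, and*

*(b) $\mu\in M$ is terminating whenever $c(\mu)+P(\mu)y\le y$ for some $y\in X$.*

*Then $H$ has a fixed point in $X$.*

*Proof. Step 1: iterate downward.* By (2.1), the linear map $I-P(\bar\mu)$ from $X$ to $X$ is injective, hence onto. So there is $\bar y\in X$ with

$$\bar y=c(\bar\mu)+P(\bar\mu)\bar y\ge H(\bar y).$$

The iterates $y^k=H^k(\bar y)$ are therefore nonincreasing. If they are bounded, their limit is a fixed point. Suppose instead that $m_k=\min_iy^k_i\to-\infty$. Choose $\mu^k$ attaining the minimum in $H(y^k)$, so that

$$c(\mu^k)+P(\mu^k)y^k\le y^k.\tag{3.1}$$

*Step 2: subtract the minimum.* Put $d^k_i=y^k_i-m_k\ge0$ for all $i\in S$. The rows of $P(\mu^k)$ sum to one, so (3.1) becomes

$$c_i(\mu^k(i))+\sum_{j\in S}p_{ij}(\mu^k(i))\,d^k_j\le d^k_i,\qquad i\in S.\tag{3.2}$$

Pass to a subsequence along which $\mu^k\to\mu$ in $M$ and $d^k\to d$ in $[0,\infty]^n$. Let

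$$F=\{i\in S\mid d_i<\infty\}.$$

Each $d^k$ has a zero coordinate, so $F$ is nonempty. Also $1\notin F$, because $d^k_1=-m_k\to\infty$.

Fix $i\in F$. The function $c_i$ is lower semicontinuous on a compact set, hence bounded below. By (3.2), each of the nonnegative terms $p_{ij}(\mu^k(i))\,d^k_j$ is then bounded in $k$. Since $d^k_j\to\infty$ for $j\notin F$, we obtain

$$p_{ij}(\mu(i))=0,\qquad i\in F,\ j\notin F.\tag{3.3}$$

Now discard the terms with $j\notin F$ from (3.2) and let $k\to\infty$. Lower semicontinuity gives

$$c_i(\mu(i))+\sum_{j\in F}p_{ij}(\mu(i))\,d_j\le d_i,\qquad i\in F.\tag{3.4}$$

*Step 3: splice.* Choose a real $r$ with $d_i-r\le\bar y_i$ for all $i\in F$, and define

$$(\hat\mu(i),z_i)=\begin{cases}(\mu(i),\ d_i-r),&i\in F,\\(\bar\mu(i),\ \bar y_i),&i\notin F.\end{cases}$$

Then $z\in X$ and $z\le\bar y$. We claim that

$$c(\hat\mu)+P(\hat\mu)z\le z.$$

For $i\in F$, subtract $r$ from both sides of (3.4) and use (3.3). For $i\notin F$, the $i$th coordinate of the left side is at most $[c(\bar\mu)+P(\bar\mu)\bar y]_i=\bar y_i=z_i$.

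By (b), $\hat\mu$ is terminating. But by (3.3), the chain under $\hat\mu$ never leaves the nonempty set $F$, and $1\notin F$. This is a contradiction. **Q.E.D.**

## 4. Main Results.

Assumptions SSP and R hold throughout this section. In Section 4.1 we apply Lemma 3.1 once for each player. In Section 4.2 the two resulting vectors are used to enclose value iteration, and the remaining results follow from its convergence.

### 4.1. The Case Where One Policy is Held Fixed.

As in [5], the costs of stationary policies $\mu$ and $\nu$ are defined by

$$x(\mu)=\liminf_{t\to\infty}\max_{\pi_N}h^t_{\mu,\pi_N},\qquad\tilde x(\nu)=\liminf_{t\to\infty}\min_{\pi_M}h^t_{\pi_M,\nu}.$$

Backward induction (Lemma A.2) gives

$$\max_{\pi_N}h^t_{\mu,\pi_N}=T_\mu^{t+1}(\mathbf 0),\qquad\min_{\pi_M}h^t_{\pi_M,\nu}=\tilde T_\nu^{t+1}(\mathbf 0).\tag{4.1}$$

**LEMMA 4.1.** *For every $\nu\in N$, the operator $\tilde T_\nu$ has a fixed point in $X$. For every proper $\mu$, so does $T_\mu$.*

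*Proof.* Fixing $\nu$ leaves a one-player problem with $H=\tilde T_\nu$. In Lemma 3.1, condition (a) holds because a proper policy exists, and (b) holds by Lemma 2.1.

For proper $\mu$, consider the one-player problem with action sets $V(i)$, transition probabilities $p_{ij}(\mu(i),v)$, and lower semicontinuous costs $-c_i(\mu(i),v)$. All of its policies terminate, so (a) and (b) hold. Its operator is $x\mapsto-T_\mu(-x)$, and the negative of a fixed point of this operator is a fixed point of $T_\mu$. **Q.E.D.**

### 4.2. Results for the Game.

**PROPOSITION 4.2.** *The operator $T$ has exactly one fixed point $x^*$ in $X$, and $T^t(x)\to x^*$ for every $x\in X$.*

*Proof.* We begin with uniqueness. Let $x$ and $y$ be fixed points. Choose $\mu$ with $T_\mu(y)=T(y)$, and then $\nu$ with $T_{\mu\nu}(x)=T_\mu(x)$. Then

$$T_{\mu\nu}(y)\le T_\mu(y)=y,\qquad T_{\mu\nu}(x)\ge T(x)=x.\tag{4.2}$$

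By Lemma 2.1, $(\mu,\nu)$ is terminating. Subtracting in (4.2) gives $x-y\le P(\mu,\nu)(x-y)$. Iterating and using (2.1), we get

$$x-y\le P(\mu,\nu)^t(x-y)\to\mathbf 0.$$

Thus $x\le y$, and exchanging $x$ and $y$ gives equality.

For existence and convergence, take any $\nu$ and any proper $\mu$. Lemma 4.1 provides $a,b\in X$ with

$$a=\tilde T_\nu(a)\le T(a),\qquad b=T_\mu(b)\ge T(b).$$

Given $x\in X$, choose $r\ge0$ so large that $x$ lies between $a'=a-r\mathbf 1_X$ and $b'=b+r\mathbf 1_X$. By Lemma A.1,

$$T(a')\ge T(a)-r\mathbf 1_X\ge a',\qquad T(b')\le T(b)+r\mathbf 1_X\le b'.$$

Hence $T^t(a')$ is nondecreasing, $T^t(b')$ is nonincreasing, and

$$a'\le T^t(a')\le T^t(x)\le T^t(b')\le b'.$$

The two monotone sequences are bounded, so they converge to fixed points of $T$. By uniqueness they have the same limit $x^*$, and therefore $T^t(x)\to x^*$. **Q.E.D.**

**COROLLARY 4.3.** *If $\mu$ is proper, then $x(\mu)$ is the only fixed point of $T_\mu$ in $X$, and $T_\mu^t(x)\to x(\mu)$ for all $x\in X$. The same holds for $\tilde x(\nu)$ and $\tilde T_\nu$, for every $\nu\in N$.*

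*Proof.* Replace each $U(i)$ by $\{\mu(i)\}$ in the first case, and each $V(i)$ by $\{\nu(i)\}$ in the second. The restricted game still has a proper policy, and its policy pairs are pairs of the original game. So it satisfies Assumption SSP. It inherits parts 1 and 2 of Assumption R, and these imply parts 3 and 4 when one player has no choice.

The operator $T$ of the restricted game is $T_\mu$ or $\tilde T_\nu$, respectively, and Proposition 4.2 applies to it. By (4.1), the limit of its iterates from $\mathbf 0$ is $x(\mu)$ or $\tilde x(\nu)$. **Q.E.D.**

**PROPOSITION 4.4.** *There exist $\mu\in M$ and $\nu\in N$ with $T_\mu(x^*)=x^*=\tilde T_\nu(x^*)$. For any such pair, $\mu$ is proper and*

$$x(\mu,\pi_N)\le x(\mu,\nu)=x^*\le x(\pi_M,\nu)\qquad\text{for all }\pi_M,\pi_N.\tag{4.3}$$

*In particular, $x^*$ is the value of the game:*

$$\inf_{\pi_M}\sup_{\pi_N}x(\pi_M,\pi_N)=x^*=\sup_{\pi_N}\inf_{\pi_M}x(\pi_M,\pi_N).$$

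*Proof.* The pair exists by parts 3 and 4 of Assumption R, and $\mu$ is proper by Lemma 2.1. By (4.1) and Corollary 4.3,

$$h^t_{\mu,\pi_N}\le T_\mu^{t+1}(\mathbf 0)\to x^*,\qquad h^t_{\pi_M,\nu}\ge\tilde T_\nu^{t+1}(\mathbf 0)\to x^*.$$

Thus $x(\mu,\pi_N)\le x^*\le x(\pi_M,\nu)$. Taking $\pi_M=\mu$ and $\pi_N=\nu$ gives $x(\mu,\nu)=x^*$, which proves (4.3). Finally, (4.3) gives $\inf\sup\le x^*\le\sup\inf$, while $\sup\inf\le\inf\sup$ always holds. **Q.E.D.**

**PROPOSITION 4.5.** *Start from a proper $\mu^0$, and for each $k$ choose $\mu^{k+1}$ with $T_{\mu^{k+1}}(x(\mu^k))=T(x(\mu^k))$. Then every $\mu^k$ is proper, and $x(\mu^k)$ decreases to $x^*$.*

*Proof.* Write $x^k=x(\mu^k)$, and suppose that $\mu^k$ is proper. By Corollary 4.3,

$$T_{\mu^{k+1}}(x^k)=T(x^k)\le T_{\mu^k}(x^k)=x^k.$$

So $\mu^{k+1}$ is proper by Lemma 2.1. The same inequality shows that the iterates of $x^k$ under $T$ and under $T_{\mu^{k+1}}$ are nonincreasing. Their limits are $x^*$ and $x^{k+1}$, respectively. Hence $x^*\le x^k$ and $x^{k+1}\le T(x^k)\le x^k$. By induction,

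$$x^*\le x^k\le T^k(x^0),$$

and the right side tends to $x^*$ by Proposition 4.2. **Q.E.D.**

This completes the proof. Proposition 4.2 contains Propositions 4.5 and 4.7 of [5], and Propositions 4.4 and 4.5 contain Propositions 4.6 and 4.8 of [5].

## 5. An Example of the Splicing Construction.

We show how Lemma 3.1 finds an offending policy when no fixed point exists, and why Step 3 is needed. Consider a one-player problem with $S=\{1,2,3\}$, $U(2)=U(3)=[0,1]$, and the following data.

| State $i$ | $c_i(u)$ | $p_{i1}(u)$ | $p_{i2}(u)$ | $p_{i3}(u)$ |
|---|---|---|---|---|
| 2 | $-u$ | $u^2$ | $1-u^2$ | $0$ |
| 3 | $1$ | $u^2$ | $u-u^2$ | $1-u$ |

State 2 by itself is the well-known blackmailer's problem (see [1]). There is no fixed point, since for every $x\in X$,

$$[H(x)]_2-x_2=\min_{u\in[0,1]}(-u-u^2x_2)<0.$$

Write a policy as $(\mu(2),\mu(3))$. For $k\ge1$, the policy $\mu^k=(1/k^2,1/k)$ terminates and has cost vector

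$$y^k=(0,\,-k^2,\,2k-k^2)'.$$

These satisfy (3.1) and $m_k\to-\infty$, which is all that Steps 2 and 3 require of the sequence. We find $d^k=(k^2,0,2k)'$, so $F=\{2\}$ and $\mu=(0,0)$.

The limit $\mu$ is prolonging, but it does not violate Assumption SSP, because its cost from state 3 is infinite. Splicing with $\bar\mu=(1,1)$, $\bar y=(0,-1,1)'$, and $r=1$ gives $\hat\mu=(0,1)$ and $z=(0,-1,1)'$. This policy is prolonging and satisfies $c(\hat\mu)+P(\hat\mu)z=z$. It exhibits the failure of condition (b), and hence of Assumption SSP.

## REFERENCES

[1] D. P. Bertsekas, *Abstract Dynamic Programming*, 3rd ed., Athena Scientific, Belmont, MA, 2022.

[2] D. P. Bertsekas and J. N. Tsitsiklis, *An Analysis of Stochastic Shortest Path Problems*, Mathematics of Operations Research, 16 (1991), pp. 580–595.

[3] S. Gaubert and J. Gunawardena, *The Perron–Frobenius Theorem for Homogeneous, Monotone Functions*, Transactions of the American Mathematical Society, 356 (2004), pp. 4931–4950.

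[4] H. J. Kushner and S. G. Chamberlain, *Finite State Stochastic Games: Existence Theorems and Computational Procedures*, IEEE Transactions on Automatic Control, AC-14 (1969), no. 3.

[5] S. D. Patek and D. P. Bertsekas, *Stochastic Shortest Path Games*, SIAM Journal on Control and Optimization, 37 (1999), pp. 804–824.

[6] M. Schäl, *Average Optimality in Dynamic Programming with General State Space*, Mathematics of Operations Research, 18 (1993), pp. 163–172.

[7] L. S. Shapley, *Stochastic Games*, Proceedings of the National Academy of Sciences, 39 (1953), pp. 1095–1100.

[8] H. Yu, *Stochastic Shortest Path Games and Q-Learning*, arXiv:1412.8570, 2014.

## Appendix A. Proofs of Routine Lemmas.

Both lemmas are standard, and neither uses Assumption SSP.

**LEMMA A.1.** *Let $G$ be any of $T_{\mu\nu},T_\mu,T,\tilde T_\nu,\tilde T$. For $x,y\in X$ and $r\ge0$,*

$$x\le y+r\mathbf 1_X\quad\Longrightarrow\quad G(x)\le G(y)+r\mathbf 1_X.$$

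*In particular, $G$ is monotone and continuous.*

*Proof.* The implication holds for $T_{\mu\nu}$ because $P(\mu,\nu)$ is nonnegative and $P(\mu,\nu)\mathbf 1_X\le\mathbf 1_X$. It is preserved by suprema and infima. Taking $r=0$ gives monotonicity. Taking $r=\|x-y\|_\infty$, and then exchanging $x$ and $y$, gives $\|G(x)-G(y)\|_\infty\le\|x-y\|_\infty$. **Q.E.D.**

**LEMMA A.2.** *The identities (4.1) hold.*

*Proof.* By (2.2) and monotonicity,

$$h^t_{\mu,\pi_N}=T_{\mu\nu^0}\cdots T_{\mu\nu^t}(\mathbf 0)\le T_\mu^{t+1}(\mathbf 0).$$

Equality holds if, for each $k\le t$, we choose $\nu^k$ to attain the supremum defining $T_\mu$ at the vector $T_\mu^{t-k}(\mathbf 0)$. The second identity is symmetric. **Q.E.D.**

## Appendix B. Two Complements.

**Linear convergence.** The contraction property in [5, Lemma 4.1] was not needed above, but it too follows from Lemma 3.1. We use the choice of weights from [5], where the idea is credited to Tsitsiklis.

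Suppose that every stationary pair terminates. Apply Lemma 3.1 with action sets $U(i)\times V(i)$ and cost vector $-\mathbf 1_X$, and call the resulting fixed point $-w$. Then $Pw\le w-\mathbf 1_X$ for every $P=P(\mu,\nu)$. It follows that $w\ge P^tw\to\mathbf 0$, and so $w\ge\mathbf 1_X+Pw\ge\mathbf 1_X$. Hence

$$Pw\le\gamma w,\qquad\gamma=1-1/\|w\|_\infty\in[0,1).$$

As in Lemma A.1, for $r\ge0$ the inequality $x\le y+rw$ implies $T(x)\le T(y)+\gamma rw$. Thus $T$ is a contraction on $X$ for the norm $\max_{i\ne1}|x_i|/w_i$. Restricting the game gives the same conclusion for $T_\mu$ when $\mu$ is proper, and for $\tilde T_\nu$ when $(\mu,\nu)$ terminates for every $\mu$.

**Yu's symmetric model.** Proposition 4.2 holds, with nearly the same proof, if Assumption SSP is replaced by the following conditions [8, Assumption 2.3]:

1. Some $\bar\mu\in M$ has $x_i(\bar\mu,\nu)<+\infty$ for all $i$ and all $\nu\in N$.
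2. Some $\bar\nu\in N$ has $x_i(\mu,\bar\nu)>-\infty$ for all $i$ and all $\mu\in M$.
3. Every stationary pair whose cost vector is finite is terminating.

By (2.2), an inequality $T_{\mu\nu}(y)\le y$ bounds the costs of $(\mu,\nu)$ above, and an inequality $T_{\mu\nu}(y)\ge y$ bounds them below. Therefore $(\mu,\bar\nu)$ terminates if $T_{\mu\bar\nu}(y)\le y$ for some $y\in X$, and $(\bar\mu,\nu)$ terminates if $T_{\bar\mu\nu}(y)\ge y$ for some $y\in X$. The pair $(\bar\mu,\bar\nu)$ also terminates.

Lemma 3.1 thus applies to the two one-player problems of Lemma 4.1, formed with $\bar\nu$ and $\bar\mu$, and supplies the vectors $a$ and $b$. The pair in (4.2) has costs bounded on both sides, so it terminates. The rest of the proof of Proposition 4.2 is unchanged.
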